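# Optimal data-processing bounds on Bayesian learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent forecasts a finite-valued process of law $P$ using a belief $Q$. Gossner and Tomala (2008) bound the expected average forecast error over $n$ stages through the relative entropy between the $n$-stage marginals. We determine the best bound that satisfies the data-processing inequality, up to a factor tending to 1 as $n\to\infty$, uniformly over all marginals and finite alphabets. It is the expectation of an explicit function of the normal score of the likelihood ratio test. We derive speeds of merging, and find exactly which nondecreasing bounds on the growth of relative entropy guarantee almost weak merging. For decision problems whose value function has an interior kink, the same expectation gives the best data-processing bound on the cost of learning, up to constants depending on the problem.

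*Keywords:* Bayesian learning; Merging; Data processing; Maximal variation; Repeated decision problem

## 1. Introduction

A process with finitely many outcomes per stage has law $P$, and an agent predicts each outcome by conditioning a belief $Q$ on the past. Let $E_n$ be the expected variational distance between this prediction and the correct one, averaged over the first $n$ stages. Gossner and Tomala (2008), henceforth GT, prove that

$$E_n\le\sqrt{d(P_n\|Q_n)/2n},$$

where $P_n,Q_n$ are the $n$-stage marginals and $d$ is relative entropy. Their speeds of merging and their general bound on the cost of learning follow from this inequality.

Relative entropy is one of many quantities that satisfy the data-processing inequality, that is, that cannot increase when both laws are sent through the same channel. All $f$-divergences and Rényi divergences have this property, as do nondecreasing functions of any number of them. This paper identifies the best bound on $E_n$ in the whole class.

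Test $Q_n$ against $P_n$ by the likelihood ratio, and convert the $p$-value into a number $Z$ of normal standard deviations. Let $V(y)$ be the largest variational distance compatible with relative entropy $y$. We prove (Theorem 4) that

$$E_n\le(1+\varepsilon_n)\,\Gamma_n,\qquad \Gamma_n=\mathbf E_P\big[\operatorname{sgn}(Z)\,V(Z^2/2n)\big],$$

where $\varepsilon_n\to0$ depends on $n$ alone. Conversely, every data-processing bound on $E_n$ is at least $\Gamma_n/(1+\varepsilon_n)$ at every pair of marginals, even if it is only required to hold for binary processes. The quantity $\Gamma_n$ never exceeds the entropy bound, and can be smaller by a power of $n$. We do not compute $\varepsilon_n$, but Theorem 11 gives a companion bound with explicit constants.

Entropy bounds on prediction also appear in Solomonoff (1978), Merhav and Feder (1998), Hutter (2003) and Ryabko and Hutter (2006); Frey et al. (2026) give high-probability versions. Lehrer and Smorodinsky (1996) and Vovk (2009) relate merging to the realized likelihood ratio. Sandroni and Smorodinsky (1999) obtain a pathwise speed under absolute continuity.

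The closest work concerns the maximal variation of martingales. Indeed, when $P_n\ll Q_n$, the number $2nE_n$ is the $L^1$-variation of the likelihood ratio under $Q$. Mertens and Zamir (1977) and De Meyer (1998, 2010) find the leading term of the maximal variation for a *fixed* terminal law, either two-point or square-integrable. Neyman (2013) and Sandomirskiy (2014) give estimates that are uniform in the initial point but lose a constant factor. Sandomirskiy's estimates, combined with our decomposition into level sets, would yield our upper bound up to such a factor.

In learning problems, however, the law of the likelihood ratio changes with $n$. Our contribution is the exact leading term, uniformly over all these laws. Its proof requires one binary signalling scheme that is nearly extremal at every scale, from Gaussian fluctuations to large deviations.

Section 3 proves the main theorem. Section 4 strengthens the merging results of GT. In particular, their condition $d(P_n\|Q_n)\le Cn^\beta$, $\beta<1$, is replaced by $\sum_n d(P_n\|Q_n)/n^2<\infty$, which is optimal among nondecreasing growth bounds. Section 5 treats the cost of learning.

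## 2. Preliminaries

The set $X$ of outcomes is finite and contains two distinct elements called 0 and 1. The true law $P$ and the belief $Q$ are probability measures on $X^\infty$. We write $\omega_t=(x_1,\dots,x_t)$, and $P(\cdot|\omega_{t-1})$, $Q(\cdot|\omega_{t-1})$ for the conditional laws of $x_t$, fixed arbitrarily after null histories. Put

$$\|p-q\|=\tfrac12\sum_x|p(x)-q(x)|,\qquad d(p\|q)=\sum_xp(x)\ln\frac{p(x)}{q(x)},\qquad L_n=\ln\frac{P(\omega_n)}{Q(\omega_n)}.$$

The value $+\infty$ is allowed for $d$ and $L_n$.

**Definition 1.** The *error* at stage $t$ is $e_t=\|P(\cdot|\omega_{t-1})-Q(\cdot|\omega_{t-1})\|$. We set $\bar e_n=\frac1n\sum_{t\le n}e_t$ and $E_n(P,Q)=\mathbf E_P\bar e_n$.

**Definition 2.** A *pair* $(\mu,\nu)$ consists of two probability measures on a finite set $S$. A *garbling* of it is a pair $(\mu K,\nu K)$, where $K$ is a Markov kernel. Let

$$E_n^*(\mu,\nu)=\sup\{E_n(P,Q):(P_n,Q_n)\text{ is a garbling of }(\mu,\nu)\}.$$

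Identify a law on $\{0,1\}$ with the probability of 1, and define

$$V(y)=\sup\{p-q:\ p,q\in(0,1),\ d(p\|q)\le y\},\qquad V(\infty)=1.$$

This is the inverse of the optimal Pinsker function of Vajda (1970), computed in parametric form by Fedotov et al. (2003). Grouping outcomes into two classes shows that $\|p-q\|\le V(d(p\|q))$ on any finite set. The function $V$ is nondecreasing and tends to 1. It is concave because $d$ is jointly convex, so $V(cy)\le cV(y)$ for $c\ge1$. Moreover,

$$\tfrac12\sqrt{1-e^{-2y}}\le V(y)\le\min\{1,\sqrt{y/2}\}.\tag{1}$$

The right side follows from Pinsker's inequality. The left side comes from

$$p=\tfrac12,\qquad q=\tfrac12\big(1-\sqrt{1-e^{-2y}}\big),\tag{2}$$

for which $d(p\|q)=y$.

Let $G(z)$ be the number that a standard normal variable exceeds with probability $z$, with $G(0)=+\infty$ and $G(1)=-\infty$. The usual Gaussian tail estimates give

$$G(z)^2/2\le\ln(1/z)\quad(z\le\tfrac12),\qquad \sqrt{2\ln(1/z)}-G(z)\to0\quad(z\to0).\tag{3}$$

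The function $I(u)=\int_0^uG(z)\,dz$ is the normal density evaluated at $G(u)$. It is concave, symmetric about $1/2$, and zero at 0 and 1.

We use the following theorem of Mertens and Zamir (1977); see also De Meyer (1998). *There is a sequence $\eta_n\to0$ such that every $[0,1]$-valued martingale with constant initial value $M_0=u$ satisfies*

$$\mathbf E\sum_{t=1}^n|M_t-M_{t-1}|\le\sqrt n\,\big(I(u)+\eta_n\big).\tag{4}$$

Finally, maximizing over $w$ shows that, for $w\ge0$ and real $y$,

$$w\ln(1/w)\le wy+e^{-y-1}.\tag{5}$$

## 3. Normal scores and average variational distance

Given a pair $(\mu,\nu)$, discard the points that are null for both measures. Set

$$R(s)=\mu(s)/\nu(s),\qquad \alpha=\mu(R=\infty),\qquad u(r)=\nu(R>r).$$

The randomized $p$-value of $s$ is $U=\nu(R>R(s))+\xi\,\nu(R=R(s))$, where $\xi$ is independent and uniform on $[0,1]$.

Under $\nu$, the variable $U$ is uniform. Under $\mu$, it has an atom $\alpha$ at 0 and a bounded nonincreasing density $\varphi$ on $(0,1)$, with $\varphi(U)=R$ almost surely on $\{U>0\}$. Hence, for integrable $f$ with $f(0)$ finite,

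$$\mathbf E_\mu f(U)=\alpha f(0)+\int_0^\infty\!\!\int_0^{u(r)}f(z)\,dz\,dr.\tag{6}$$

**Definition 3.** The *normal score* is $Z=G(U)$. With $H_n(x)=\operatorname{sgn}(x)V(x^2/2n)$, we set

$$\Gamma_n(\mu,\nu)=\mathbf E_\mu H_n(Z).$$

**Theorem 4.** *There is a sequence of real numbers $\varepsilon_n\ge0$ tending to 0 such that, for every $n$, every $X$ and every pair $(\mu,\nu)$,*

$$\frac{\Gamma_n(\mu,\nu)}{1+\varepsilon_n}\le E_n^*(\mu,\nu)\le(1+\varepsilon_n)\,\Gamma_n(\mu,\nu).$$

**Corollary 5.**

1. *For all $P,Q$ and $n$, $E_n(P,Q)\le(1+\varepsilon_n)\Gamma_n(P_n,Q_n)$.*
2. *Fix $n$ and $X$. Let $\Psi$ be a function of pairs that does not increase under garbling and satisfies $E_n(P,Q)\le\Psi(P_n,Q_n)$ for all $P,Q$. Then $\Psi\ge\Gamma_n/(1+\varepsilon_n)$ at every pair.*

**Proof.** Every pair is a garbling of itself, and the assumptions on $\Psi$ imply $\Psi\ge E_n^*$. □

To prove the theorem, put $g_n=H_n\circ G$ and $J_n(u)=\int_0^ug_n$. By (6),

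$$\Gamma_n(\mu,\nu)=\alpha+\int_0^\infty J_n(u(r))\,dr.\tag{7}$$

The function $g_n$ is nonincreasing and $g_n(1-z)=-g_n(z)$. Thus $J_n$ is concave, symmetric about $1/2$, and positive on $(0,1)$. By (1), $2\sqrt n\,|g_n|\le|G|$ and $2\sqrt n\,g_n\to G$ pointwise. Symmetry and dominated convergence give

$$2\sqrt n\,J_n\le I,\qquad 2\sqrt n\,J_n\to I\ \text{ uniformly on }[0,1].\tag{8}$$

### 3.1. The upper bound

Fix $Q$. For a signed measure $\rho$ on $X^n$, let

$$\mathcal N(\rho)=\frac1{2n}\sum_{t=1}^n\sum_{\omega_t}\big|\rho(\omega_t)-\rho(\omega_{t-1})Q(x_t|\omega_{t-1})\big|.$$

**Lemma 6.** *The map $\mathcal N$ is a seminorm, $\mathcal N(Q_n)=0$, and for every $P$,*

$$\mathcal N(P_n)=E_n(P,Q)\le V\big(d(P_n\|Q_n)/n\big).$$

**Proof.** Only the inequality needs proof, and only when the entropy is finite. We follow the argument of GT, with $V$ in place of Pinsker's bound. Each $e_t$ is at most $V$ of the conditional relative entropy at stage $t$. The expectations of these entropies sum to $d(P_n\|Q_n)$ by the chain rule, and Jensen's inequality concludes. □

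**Proposition 7.** *For each $\varepsilon>0$ there is $n_0$ such that $E_n^*\le(1+\varepsilon)\Gamma_n$ for all $n\ge n_0$, all $X$ and all pairs.*

**Proof.** Let $(P_n,Q_n)=(\mu K,\nu K)$. For $B\subset S$, let $\nu|_B$ be the unnormalized restriction of $\nu$ to $B$, and put $\rho_B=(\nu|_B)K$. Since

$$\mu=\mu|_{\{R=\infty\}}+\int_0^\infty\nu|_{\{R>r\}}\,dr,$$

Lemma 6 gives

$$E_n(P,Q)\le\alpha+\int_0^\infty\mathcal N(\rho_{\{R>r\}})\,dr.\tag{9}$$

By (7), it suffices to prove $\mathcal N(\rho_B)\le(1+\varepsilon)J_n(u)$, where $u=\nu(B)$. As $\rho_B+\rho_{S\setminus B}=Q_n$, the two measures have the same seminorm. We may therefore assume $0<u\le1/2$.

By (3), choose $u_0\in(0,1/2)$ such that $\ln(1/u)\le(1+\varepsilon)G(u)^2/2$ for $u\le u_0$. The probability measure $\rho_B/u$ is at most $Q_n/u$, so its entropy relative to $Q_n$ is at most $\ln(1/u)$. For $u\le u_0$, Lemma 6 yields

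$$\mathcal N(\rho_B)\le uV\big(\ln(1/u)/n\big)\le(1+\varepsilon)\,u\,g_n(u)\le(1+\varepsilon)J_n(u).$$

For $u_0\le u\le1/2$, consider $M_t=\rho_B(\omega_t)/Q(\omega_t)$. This is a $[0,1]$-valued $Q$-martingale starting at $u$, and by (4),

$$\mathcal N(\rho_B)=\frac1{2n}\mathbf E_Q\sum_{t\le n}|M_t-M_{t-1}|\le\frac{I(u)+\eta_n}{2\sqrt n}.$$

Since $I(u)\ge I(u_0)>0$, (8) shows that this is at most $(1+\varepsilon)J_n(u)$ beyond a stage that depends only on $\varepsilon$. □

### 3.2. The lower bound

**Proposition 8.** *For each $\varepsilon\in(0,1/10)$ there is $n_0$ such that $E_n^*\ge(1-9\varepsilon)\Gamma_n$ for all $n\ge n_0$, all $X$ and all pairs.*

The proof needs coins that nearly attain $V$ and whose log-likelihood ratios have controlled variance.

**Lemma 9.** *Given $\varepsilon\in(0,1)$ and $M>0$, there is $\kappa$ such that, for each $y\in(0,M]$, some $p,q\in(0,1)$ satisfy*

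$$d(p\|q)\le y,\qquad p-q\ge(1-\varepsilon)V(y),\qquad \operatorname{Var}_p\Big(\ln\frac{p(x)}{q(x)}\Big)\le\kappa y.$$

**Proof.** For $y$ below a small enough $y_0$, use (2). The distance condition follows from (1), and both log-likelihood ratios are $O(\sqrt y)$.

At each of the finitely many points $y_0(1+\varepsilon/2)^i$ in $[y_0,M]$, choose coins that attain $V$ within a factor $1-\varepsilon/2$. For $y\ge y_0$, use the coins of the largest such point not exceeding $y$. Concavity of $V$ gives the distance condition. Only finitely many variances occur, which gives $\kappa$. □

**Proof of Proposition 8.**

*Step 1: reduction to a linear problem.* A *scheme* consists of a kernel $K$ from $[0,1]$ to $X^n$ and of test sets $D_t\subset X$ that depend on $\omega_{t-1}$. Feeding $U$ into $K$ produces the garbling

$$P_n=\mathbf E_\mu K(U),\qquad Q_n=\int_0^1K(z)\,dz,$$

which we extend arbitrarily after stage $n$. Note that $Q_n$ does not depend on the pair. As in De Meyer (1998), we bound the variation by a covariance. Define

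$$F=\frac1n\sum_{t=1}^n\big(\mathbf 1_{D_t}(x_t)-Q(D_t|\omega_{t-1})\big),\qquad f(z)=\mathbf E_{K(z)}F,\qquad T(u)=\int_0^uf.$$

Under $P$, the $t$-th summand has conditional expectation at most $e_t$. By (6),

$$E_n^*(\mu,\nu)\ge\mathbf E_PF=\alpha f(0)+\int_0^\infty T(u(r))\,dr.\tag{10}$$

In view of (7), we need one scheme with $f(0)\ge1-9\varepsilon$ and $T\ge(1-9\varepsilon)J_n$ on $[0,1]$.

*Step 2: the scheme.* We cut the two ends of $[0,1]$ into layers, and hide each layer behind a small share of the central part.

Choose $M$ with $V(M)\ge1-\varepsilon$, and take $\kappa$ from Lemma 9. Put

$$\ell_j=(1+\varepsilon)^j\ell_0,\qquad z_j=e^{-\ell_j},\qquad \gamma_j=e^{-\varepsilon\ell_j},$$

where $\ell_0\ge\kappa/\varepsilon^3$ is so large that $2\sum_{j\ge0}\gamma_j\le\varepsilon$. These choices do not depend on $n$.

Take $n>\ell_0/M$, and let $k$ be the first index with $\ell_k\ge Mn$. Then $k=O(\ln n)$ and $\ell_k\le(1+\varepsilon)Mn$. Partition $[0,1]$ into the layers

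$$B_j=[z_{j+1},z_j)\quad(0\le j<k),\qquad B_k=[0,z_k),$$

their mirror images $B_j'=1-B_j$, and the centre $B_*=[z_0,1-z_0]$. The centre has length $b\ge1-\varepsilon$. For $j\le k$, let $p_j,q_j$ be the coins of Lemma 9 for $y_j=(1-3\varepsilon)\ell_j/n\le M$.

Given $z$, the kernel first draws a label.

- If $z\in B_j$, the label is $j$. If $z\in B_j'$, it is $j'$.
- If $z\in B_*$, each of the labels $j,j'$ has probability $\gamma_j$, for $0\le j\le k$. The label $*$ has the remaining probability $\gamma_*\ge1-\varepsilon$.

The label is announced in binary during the first $\lceil\log_2(2k+3)\rceil$ stages, at which $D_t=\emptyset$. There remain $n'$ stages, and $n'/n\to1$. They are used as follows.

- After label $j$ or $j'$, outcomes are i.i.d., with law $q_j$ if $z\in B_*$ and law $p_j$ otherwise. The test set is $\{1\}$ after $j$ and $\{0\}$ after $j'$.
- After label $*$, we use a quantile coupling, as in De Meyer's work. List the words of $\{0,1\}^{n'}$ by decreasing number of ones, and assign them to consecutive subintervals of $B_*$ of equal length. The kernel outputs the word assigned to $z$. The test set is $\{1\}$.

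The forecasts of $Q$ are the same after labels $j$ and $j'$, while the test sets are complementary. So $f$ takes opposite values on $B_j$ and $B_j'$, and for $z\in B_*$ the contributions of these two labels cancel. After label $*$, the outcomes are fair coin tosses under $Q$. Consequently, for almost every $z\in B_*$,

$$f(z)=\frac{\gamma_*}{2n}\,\Sigma\Big(\frac{z-z_0}{b}\Big),\tag{11}$$

where $\Sigma$ is the nonincreasing quantile function of a sum of $n'$ independent fair signs. In particular $f(1-z)=-f(z)$ almost everywhere, and $T$ is symmetric about $1/2$.

*Step 3: the layers.* Let $w_t$ be the posterior probability of $B_j$, under the uniform prior on $z$, after label $j$ and $t$ further outcomes. The next forecast of $Q$ is $w_tp_j+(1-w_t)q_j$. Thus, for $z\in B_j$,

$$f(z)=\frac{p_j-q_j}{n}\sum_{t=0}^{n'-1}\mathbf E_{p_j}(1-w_t).$$

Let $W_t$ be the log-likelihood ratio of $p_j$ to $q_j$ on these $t$ outcomes. By Bayes' rule,

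$$\frac{w_t}{1-w_t}=\frac{|B_j|}{b\gamma_j}\,e^{W_t}\le2e^{W_t-(1-\varepsilon)\ell_j}.$$

Under $p_j$, for $t\le n'$, the random walk $W_t$ has mean at most $(1-3\varepsilon)\ell_j$ and variance at most $\kappa\ell_j$. Kolmogorov's inequality gives

$$\Pr\Big(\max_{t\le n'}W_t>(1-2\varepsilon)\ell_j\Big)\le\frac{\kappa}{\varepsilon^2\ell_j}\le\varepsilon.$$

Outside this event, $w_t\le2\gamma_j\le\varepsilon$ for all $t\le n'$. As soon as $n'/n\ge1-\varepsilon$, we obtain

$$f(z)\ge(1-\varepsilon)^4V(y_j)\ge(1-7\varepsilon)V(\ell_j/n).$$

If $j<k$, then (3) gives $G(z)^2/2\le(1+\varepsilon)\ell_j$, so $V(\ell_j/n)\ge(1-\varepsilon)g_n(z)$. The same inequality holds for $j=k$, because $V(\ell_k/n)\ge1-\varepsilon$. Hence $f\ge(1-8\varepsilon)g_n$ on $[0,z_0)$, and

$$f(0)\ge1-8\varepsilon,\qquad T(u)\ge(1-8\varepsilon)J_n(u)\quad(u\le z_0).\tag{12}$$

*Step 4: the centre.* By the central limit theorem, $\Sigma/\sqrt{n'}\to G$ almost everywhere. These functions are bounded in $L^2$, so they also converge in $L^1$. From (8), (11) and (12), uniformly in $u\in[z_0,1/2]$,

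$$2\sqrt n\,T(u)\ge(1-8\varepsilon)I(z_0)+\gamma_*b\,I\Big(\frac{u-z_0}b\Big)-o(1).$$

Here $\gamma_*b\ge1-2\varepsilon$ and $u-z_0\le(u-z_0)/b\le1/2$. The function $I$ is increasing on $[0,1/2]$, and is subadditive by concavity. Therefore

$$2\sqrt n\,T(u)\ge(1-8\varepsilon)I(u)-o(1).$$

Since $I(u)\ge I(z_0)>0$, the right side is at least $(1-9\varepsilon)I(u)$ beyond a stage that depends only on $\varepsilon$. By (8), $T\ge(1-9\varepsilon)J_n$ on $[z_0,1/2]$. With (12) and symmetry, this holds on all of $[0,1]$. □

**Proof of Theorem 4.** Given Propositions 7 and 8, it remains to check that $E_n^*$ and $\Gamma_n$ are within a finite factor of each other for each fixed $n$.

For $\nu(B)=u$, Lemma 6 and concavity of $J_n$ give

$$\mathcal N(\rho_B)\le\min\{u,1-u\}\le\frac{J_n(u)}{2J_n(1/2)},$$

and (9) gives the upper estimate.

For the lower estimate, take the scheme with $x_1=\mathbf 1_{\{z<1/2\}}$ and $D_1=\{1\}$, all later outcomes being 0 and all later test sets empty. Then $f(0)=1/2n$ and $T(u)=\min\{u,1-u\}/2n\ge J_n(u)/2n$. By (10), $E_n^*\ge\Gamma_n/2n$. □

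### 3.3. Comparison with relative entropy

**Proposition 10.** *Let $L=\ln R$. There is an absolute constant $\kappa_0$ such that, for every pair and every $n$:*

1. $\displaystyle\Gamma_n(\mu,\nu)\le\frac{\mathbf E_\mu Z}{2\sqrt n}\le\sqrt{\frac{d(\mu\|\nu)}{2n}}$;
2. $\big|\Gamma_n(\mu,\nu)-\mathbf E_\mu V(L^+/n)\big|\le\kappa_0/\sqrt n$.

**Proof.** (1) If $\alpha>0$, both upper bounds are infinite. Otherwise $\mathbf E_\mu Z=\int_0^\infty I(u(r))\,dr$, and the first inequality follows from (7) and (8). Since $Z$ is standard normal under $\nu$, the variational formula for relative entropy gives $\theta\,\mathbf E_\mu Z\le d(\mu\|\nu)+\theta^2/2$ for all $\theta>0$. Optimizing over $\theta$ gives the second inequality.

(2) Concavity and (1) give $V'(y)\le V(y)/y\le(2y)^{-1/2}$ almost everywhere. Hence

$$|H_n(x)-H_n(x')|\le|x-x'|/\sqrt n.\tag{13}$$

Now $V(L^+/n)=H_n(\sqrt{2L^+})$, and this equals $H_n(Z)=1$ on $\{U=0\}$. It thus suffices to bound $\mathbf E_\mu[\,|Z-\sqrt{2L^+}|\,;U>0]$ by an absolute constant.

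Put $Y=\ln(1/U)$. The function $|G(z)-\sqrt{2\ln(1/z)}|$ is bounded on $(0,1/2]$ by (3). It is integrable on $(1/2,1)$, where $\varphi\le2$. This bounds $\mathbf E_\mu[\,|Z-\sqrt{2Y}|\,;U>0]$.

On $(0,\infty)$ the variable $Y$ has density $\psi(y)=e^{-y}\varphi(e^{-y})$, and $\psi\le1$ because $\varphi$ is nonincreasing. Since $L=Y+\ln\psi(Y)$,

$$0\le\sqrt Y-\sqrt{L^+}\le\min\Big\{\sqrt Y,\ \frac{\ln(1/\psi(Y))}{\sqrt Y}\Big\}.$$

By (5), the expectation of this difference on $\{U>0\}$ is at most

$$1+\int_1^\infty\frac{\psi(y)\sqrt y+e^{-\sqrt y-1}}{\sqrt y}\,dy\le3.\qquad\square$$

## 4. Applications to merging theory

Following GT, $Q$ *almost weakly merges on average* to $P$ if $E_n(P,Q)\to0$. By their Proposition 5, *almost weak merging* in the sense of Lehrer and Smorodinsky (1996) is equivalent to $\bar e_n\to0$, $P$-a.s.

GT obtain the speed $O(1/\sqrt n)$ when $d(P_n\|Q_n)$ is bounded. The relevant condition turns out to be the weaker

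$$P\ll Q\quad\text{and}\quad\mathbf E_P\sqrt{\ln^+(dP/dQ)}<\infty.\tag{H}$$

An analogous half-moment condition on a countably supported prior appears in Sandomirskiy (2014).

**Theorem 11.**

1. *For all $P,Q$ and $n$,*
$$E_n(P,Q)\le\mathbf E_PV(L_n^+/n)+3/\sqrt n.$$
2. *If (H) holds, then $\Gamma_n(P_n,Q_n)=O(1/\sqrt n)$ and $E_n(P,Q)=o(1/\sqrt n)$.*
3. *If (H) fails, then $\sqrt n\,\Gamma_n(P_n,Q_n)\to\infty$, and the bound in part 1 is asymptotically equivalent to $\Gamma_n(P_n,Q_n)$.*

By Theorem 4, some data-processing bound yields the speed $1/\sqrt n$ if and only if (H) holds. When (H) fails, none is asymptotically better than part 1.

**Proof.** (1) For $j\ge1$, let $A_j=\{j-1\le\sqrt{L_n^+}<j\}$ and $w_j=P(A_j)$. When $w_j>0$,

$$\sqrt{d(P_n(\cdot|A_j)\|Q_n)}\le\sqrt{j^2+\ln(1/w_j)}\le j+\frac{\ln(1/w_j)}{2j}.$$

Lemma 6 and (13) give

$$\mathcal N(P_n(\cdot|A_j))\le V\Big(\frac{(j-1)^2}n\Big)+\sqrt{\frac2n}\Big(1+\frac{\ln(1/w_j)}{2j}\Big).$$

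The event $\{L_n=\infty\}$ contributes at most its probability to $\mathcal N(P_n)$. By (5),

$$\sum_j\frac{w_j\ln(1/w_j)}{2j}\le\frac12+\frac12\sum_{j\ge1}e^{-j-1}<1.$$

Summing with weights $w_j$ proves the bound, since $2\sqrt2<3$.

(2) Under $P$, the sequence $e^{-L_n}$ is a nonnegative supermartingale. So $L_n$ converges a.s. to some $L_\infty\in(-\infty,\infty]$. As is standard, this limit is a.s. finite exactly when $P\ll Q$, and it then equals $\ln(dP/dQ)$.

In that case the conditional Fatou lemma gives $\mathbf E_Pe^{L_n-L_\infty}\le1$. Hence $\mathbf E_P(L_n-L_\infty)^+\le1$ and $\mathbf E_P\sqrt{L_n^+}\le\mathbf E_P\sqrt{L_\infty^+}+1$. The claim on $\Gamma_n$ follows from Proposition 10, and part 1 gives

$$\sqrt n\,E_n(P,Q)\le\mathbf E_P\sqrt{L_\infty^+}+4.\tag{14}$$

For large $k$, write $P=(1-w)P'+wP''$ by conditioning on $\{L_\infty\le k\}$ and on its complement. The density of $P'$ with respect to $Q$ is bounded. By Pinsker's inequality and the chain rule, the expected stage errors of $(P',Q)$ are therefore square-summable. The Cauchy–Schwarz inequality, applied to the tail of that sequence, gives $E_n(P',Q)=o(1/\sqrt n)$.

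By Lemma 6, and by (14) applied to $P''$ if $w>0$,

$$\limsup_n\sqrt n\,E_n(P,Q)\le\mathbf E_P\big[\sqrt{L_\infty^+};L_\infty>k\big]+w\sqrt{\ln(1/w)}+4w.$$

The right side tends to 0 as $k\to\infty$.

(3) By (1), $\sqrt n\,V(L_n^+/n)$ is at least an absolute positive constant times $\sqrt{\min\{L_n^+,n\}}$. If (H) fails, its expectation tends to infinity by Fatou's lemma. Both claims now follow from Proposition 10. □

For almost sure convergence, define the truncated entropy

$$\hat d_n=\mathbf E_P\min\{L_n,2n+1\}\le d(P_n\|Q_n).$$

**Theorem 12.**

1. *For all $P,Q$ and $n$,*
$$\mathbf E_P\sup_{m\ge n}\bar e_m^{\,2}\le\frac12\sum_{m\ge n}\frac{\hat d_m}{m(m+1)}.$$
*In particular, $Q$ almost weakly merges to $P$ if $\sum_nd(P_n\|Q_n)/n^2<\infty$.*
2. *Let $(\beta_n)$ be positive and nondecreasing, with $\sum_n\beta_n/n^2=\infty$. There are $P,Q$ on $\{0,1\}^\infty$ such that $d(P_n\|Q_n)\le\beta_n$ for all $n$ and $\limsup_n\bar e_n\ge1/8$, $P$-a.s.*

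The proof uses the following lemma.

**Lemma 13.** $\mathbf E_P\sum_{t\le n}e_t^2\le\hat d_n/2$.

**Proof.** For fixed $Q$, the left side is convex in $P_n$, being a sum of perspectives of the convex functions $p\mapsto\|p-Q(\cdot|\omega_{t-1})\|^2$. It is also at most $\min\{n,d(P_n\|Q_n)/2\}$. Let $B=\{L_n\le2n+1\}$ and $w=P(B)$. Conditioning on $B$ and on its complement bounds the left side by

$$\tfrac12\big(\mathbf E_P[L_n;B]+w\ln(1/w)\big)+n(1-w).$$

Conclude with $w\ln(1/w)\le1-w$. □

**Proof of Theorem 12.** (1) For $m\ge n$,

$$\bar e_m^{\,2}\le\frac1m\sum_{t\le m}e_t^2\le\sum_{l\ge n}\frac1{l(l+1)}\sum_{t\le l}e_t^2.$$

Take the supremum over $m$, then expectations, and apply Lemma 13. If the series converges, the nonincreasing sequence $\sup_{m\ge n}\bar e_m^{\,2}$ tends to 0 in mean, hence almost surely.

(2) We adapt Example 10 of GT. Put $b_k=\beta_{2^k}$, $b_{-1}=0$ and $r_k=\min\{1,2^{-k}(b_k-b_{k-1})\}$. Monotonicity gives $\sum_k2^{-k}b_k=\infty$. This sum equals $2\sum_k2^{-k}(b_k-b_{k-1})$, so $\sum_kr_k=\infty$.

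Under both laws, let $x_{2^k}=1$ with probability $r_k$, independently of the past. For $2^k<t<2^{k+1}$, let $P$ toss a fair coin. At these stages, let $Q$ give outcome 1 probability $1/4$ if $x_{2^k}=1$, and $1/2$ otherwise.

Since $d(\frac12\|\frac14)<1$, for $2^k\le n<2^{k+1}$ we have

$$d(P_n\|Q_n)\le\sum_{j\le k}2^jr_j\le b_k\le\beta_n.$$

By the Borel–Cantelli lemma, almost surely $x_{2^k}=1$ infinitely often. For such $k$, $\bar e_{2^{k+1}}\ge(1-2^{-k})/8$. □

**Example 14** *(Grain of truth).* If $Q=\lambda P+(1-\lambda)\tilde P$, then $(P_n,Q_n)$ is a garbling of $\mu=(1,0)$, $\nu=(\lambda,1-\lambda)$. Conversely, every garbling of this pair has that form. The worst error is therefore asymptotic to $J_n(\lambda)/\lambda$, uniformly in $\lambda\in(0,1)$. For fixed $\lambda$ this recovers the Mertens–Zamir value $I(\lambda)/(2\lambda\sqrt n)$.

**Example 15** *(A polynomial gain).* Under $P$, let the outcomes be independent fair signs with partial sums $s_t$, and let $\tau$ be the first time that $s_t=-1$. The belief $Q$ gives $+1$ probability $1/4$ up to stage $\tau$, and $1/2$ afterwards. With $k=\min\{\tau,n\}$,

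$$L_n=\tfrac k2\ln\tfrac43+\tfrac{s_k}2\ln3,\qquad -1\le s_k\le k.$$

As $P(\tau>t)$ is of order $t^{-1/2}$, the expectations $\mathbf E_Pk$ and $\mathbf E_P\sqrt k$ are of order $\sqrt n$ and $\ln n$ respectively. The entropy bound is thus of order $n^{-1/4}$, whereas $\Gamma_n$ is of order $n^{-1/2}\ln n$.

The actual error is $\mathbf E_Pk/4n$, of order $n^{-1/2}$. This shows the scope of Theorem 4: $\Gamma_n$ describes the worst garbling, and a particular process may be learned faster.

**Example 16** *(Exponentially growing entropy).* Let $P$ toss a fair coin, and let $\tau$ be the first stage with outcome 1. Let $dQ/dP$ be proportional to $\exp(-3^\tau)$. The event $\{\tau=n\}$ shows that $d(P_n\|Q_n)\ge(3/2)^n-O(1)$, so the entropy bound is vacuous for large $n$. Yet (H) holds, because $\sum_t2^{-t}3^{t/2}<\infty$. Hence $E_n=o(1/\sqrt n)$.

## 5. Bounds on the cost of learning

Consider a compact action set $A$ and a continuous payoff $\pi:A\times X\to\mathbb R$, with $\|\pi\|=\max|\pi|$. A strategy is *$Q$-optimal* if it plays a best response to $Q(\cdot|\omega_{t-1})$ after every history. As in GT, the *cost of learning* $C_n(P,Q)$ is the difference between the expected $n$-stage average payoffs, under $P$, of a $P$-optimal strategy and of the worst $Q$-optimal strategy.

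### 5.1. Cost of learning and normal scores

Let $C_n^*(\mu,\nu)$ be the supremum of $C_n(P,Q)$ over garblings $(P_n,Q_n)$ of $(\mu,\nu)$. This is the smallest data-processing bound on $C_n$.

The problem has an *interior kink* if some law $q$ with full support admits two best responses with different payoff vectors. Every problem with finitely many actions, none of which is optimal for all outcomes, has one. Otherwise the best-response regions would split the connected interior of the simplex into finitely many disjoint relatively closed sets, at least two of them nonempty.

**Theorem 17.** *In every decision problem, $C_n^*\le4\|\pi\|(1+\varepsilon_n)\Gamma_n$. If the problem has an interior kink, there is $c>0$, depending only on the problem, such that $C_n^*\ge c\,\Gamma_n$ for all $n$ and all pairs.*

**Proof.** Theorem 16 of GT gives $C_n\le4\|\pi\|E_n$, so the upper bound follows from Theorem 4.

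Let $a,a'$ be the two best responses to $q$, and put $h=\pi(a,\cdot)-\pi(a',\cdot)$. Rescale payoffs so that $|h|\le1$. Under $q$, the function $h$ has mean 0 and variance $\sigma^2\in(0,1]$.

Let $Q$ be i.i.d. with law $q$, and put $W=\sum_{t\le n}h(x_t)$. List the words of $X^n$ by decreasing $W$, and assign them to consecutive subintervals of $[0,1]$ of lengths $Q(\omega_n)$. Let $P_n$ be the law under $\mu$ of the word assigned to $U$. Then $(P_n,Q_n)$ is a garbling of $(\mu,\nu)$.

Write $W(z)$ for the value of $W$ at the word assigned to $z$, and put $T(u)=\int_0^uW(z)\,dz$. Always playing $a'$ is $Q$-optimal, and a $P$-optimal strategy does at least as well as always playing $a$. By (6),

$$nC_n(P,Q)\ge\mathbf E_PW=\alpha\,n\max h+\int_0^\infty T(u(r))\,dr.$$

As $\max h>0$, it suffices to show $T(u)\ge c\,nJ_n(u)$. The case $u>1/2$ follows from the case $u\le1/2$ applied to $-h$, so let $0<u\le1/2$.

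Put $\lambda=\min\{n,1+\ln(1/u)\}$. By (3), Jensen's inequality and (1),

$$nJ_n(u)\le nu\,V\Big(\frac{1+\ln(1/u)}n\Big)\le u\sqrt{n\lambda}.$$

Suppose first that $\lambda\le16/\sigma^4$. The function $T$ is concave and vanishes at 0 and 1, so $T(u)\ge u\max T=u\,\mathbf E_QW^+$. The numbers $\mathbf E_QW^+/\sqrt n$ are positive and, by the central limit theorem, bounded away from 0. This settles the first case.

Suppose now that $\lambda>16/\sigma^4$. Put $\theta=\sqrt{\lambda/2n}<1$, and let $\tilde Q$ be i.i.d. with law $(1+\theta h)q$. Under $\tilde Q$, the variable $W$ has mean $n\theta\sigma^2$ and variance at most $n$. By Chebyshev's inequality, the event $B=\{W\ge n\theta\sigma^2/2\}$ satisfies $\tilde Q(B)\ge1/2$. By the Cauchy–Schwarz inequality,

$$\tfrac14\le Q(B)(1+\theta^2\sigma^2)^n\le Q(B)\,e^{\lambda/2}.$$

Since $\lambda\ge16$, this gives $Q(B)\ge e^{1-\lambda}\ge u$. Therefore

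$$T(u)\ge u\,n\theta\sigma^2/2=u\sigma^2\sqrt{n\lambda/8}.\qquad\square$$

### 5.2. Regular decision problems

Suppose that a best response to $q$ loses at most $\Lambda\|p-q\|^2$ whenever the true law is $p$. GT derive such an inequality from a bound on the second derivative of the value function, and conclude that $C_n\le\Lambda\,d(P_n\|Q_n)/2n$. The entropy can be truncated without changing the constant.

**Proposition 18.** *Under this assumption, $C_n(P,Q)\le\Lambda\,\hat d_n/2n$.*

**Proof.** The conditional loss at stage $t$ is at most $\Lambda e_t^2$. Apply Lemma 13. □

### 5.3. Discounted payoffs

Define $C_\delta(P,Q)$ like $C_n(P,Q)$, with weight $(1-\delta)\delta^{t-1}$ on stage $t$. GT prove that $C_\delta=O(\sqrt{1-\delta})$ when the relative entropies are bounded. The next result weakens the assumption and strengthens the conclusion.

**Proposition 19.** *If (H) holds, then $C_\delta(P,Q)=o(\sqrt{1-\delta})$ as $\delta\to1$, in every decision problem.*

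**Proof.** Fix $\varepsilon>0$. By Theorem 11 and $C_n\le4\|\pi\|E_n$, there is $\kappa$ such that $nC_n\le\varepsilon\sqrt n+\kappa$ for all $n$. Summation by parts and Jensen's inequality give

$$C_\delta\le\sum_{n\ge1}(1-\delta)^2\delta^{n-1}\,nC_n\le\varepsilon\sqrt{1-\delta}+\kappa(1-\delta).\qquad\square$$
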